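# A Counting Proof of the Full Spark Property of Random Gabor Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of a theorem of Tauböck, Rajbamshi, Balazs, and Abreu: a Gabor multiplier from $\mathbb{C}^N$ to $\mathbb{C}^M$, $N\geq M$, built from two full spark Gabor systems of size $Q\geq N+M-1$, has full spark columns for Lebesgue almost all symbols. The proof rotates $M$ components of the symbol by a common phase and uses the fact that an $M\times M$ matrix has at most $M$ eigenvalues. It needs no concentration of measure, no determinant expansion, and no result on polynomials in several variables. It applies whenever the analysis system spans $\mathbb{C}^N$ and the synthesis system is full spark, so the bound on $Q$ can be lowered to $Q\geq N$. Under the same assumptions, it also covers symbols with independent components uniform on the unit circle.**

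## I. Introduction

Compressive sensing (CS) deals with the reconstruction of sparse vectors from few linear measurements [1]. Since physical devices cannot implement arbitrary matrices, much of the theory concerns random matrices with a prescribed structure, such as random filters [2] and time-frequency shifts of a random window [3]. Tauböck, Rajbamshi, Balazs, and Abreu [4] added Gabor multipliers with a random symbol to this list. Their main theorem states that an $M\times N$ Gabor multiplier, $N\geq M$, is full spark for almost all symbols if both underlying Gabor systems are full spark and have $Q\geq N+M-1$ elements. The proof is omitted in [4], where it is described as involved and as resting on a concentration of measure result. We are not aware of a published version.

The shortest proof we can assemble from earlier work goes through the generic rank of a weighted sum of rank-one matrices [5], [6], [7, Thm. 2.2]. One expands each maximal minor by the Cauchy–Binet formula, finds a nonzero coefficient, and invokes the fact that the zeros of a nonzero multivariate polynomial form a null set. A similar argument for randomly scaled matrices appears in [8, Lemma 1].

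This note replaces both tools by a count of eigenvalues. From the classical argument we keep the choice of an index set that selects a basis from each of two families. Reducing to one variable without induction is in the spirit of Moshkovitz's proof [9] of the Schwartz–Zippel lemma, and phase invariance has been used before to study the invertibility of random matrices, e.g., in [10]. None of these results is needed in our proof.

### A. Notation

We write $\mathrm{A}$ and $\mathrm{a}$ for deterministic matrices and vectors, and $\mathbf{A}$ and $\mathbf{a}$ for random ones. Indices start at $0$, and $\mathbb{Z}_N\triangleq\{0,\ldots,N-1\}$. The conjugate transpose of $\mathrm{A}$ is $\mathrm{A}^{\mathsf H}$, and $\langle \mathrm{x},\mathrm{a}\rangle=\mathrm{a}^{\mathsf H}\mathrm{x}$. Given an index set $\mathcal{S}$, the matrix $\mathrm{A}_{\mathcal S}$ retains the columns, and the vector $\mathrm{a}_{\mathcal S}$ the components, with index in $\mathcal{S}$. The diagonal matrix with diagonal $\mathrm{a}$ is $\mathrm{diag}(\mathrm{a})$. Lebesgue measure on $\mathbb{C}^Q$ is that of $\mathbb{R}^{2Q}$.

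### B. Compressive Sensing

Let $\|\mathrm{x}\|_0$ be the number of nonzero components of $\mathrm{x}\in\mathbb{C}^N$, and let $\mathrm{A}\in\mathbb{C}^{M\times N}$. Given $\mathrm{y}=\mathrm{Ax}$ with $\|\mathrm{x}\|_0\leq S$, one tries to recover $\mathrm{x}$ through

$$\text{(P0)}\qquad \min_{\mathrm z}\|\mathrm{z}\|_0\quad\text{subject to}\quad \mathrm{Az}=\mathrm{y}.$$

Any minimizer differs from $\mathrm{x}$ by a vector in the kernel of $\mathrm{A}$ with at most $2S$ nonzero components. Hence $\mathrm{x}$ is the only minimizer if any $2S$ or fewer columns of $\mathrm{A}$ are linearly independent.

## II. Gabor Systems and Gabor Multipliers

### A. Gabor Systems

For $\lambda=(k,l)\in\mathbb{Z}_N\times\mathbb{Z}_N$, the *time-frequency shift* $\pi(\lambda)$ acts on $\mathrm{g}\in\mathbb{C}^N$ by

$$(\pi(\lambda)\mathrm{g})_n=e^{2\pi \mathrm{i}ln/N}\,g_{(n-k)\bmod N}.$$

A *window* $\mathrm{g}$ and a set $\Lambda\subseteq\mathbb{Z}_N\times\mathbb{Z}_N$ generate the *Gabor system* $(\mathrm{g},\Lambda)\triangleq(\pi(\lambda)\mathrm{g})_{\lambda\in\Lambda}$.

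**Definition 1.** *A family of at least $N$ vectors in $\mathbb{C}^N$ is* full spark *if any $N$ of its members form a basis. A matrix is full spark if the family of its columns is.*

The next result is due to Lawrence, Pfander, and Walnut [11] in prime dimensions and to Malikiosis [12] in general. We use it only to see that almost all windows meet the assumptions of the main theorem.

**Theorem 1.** *Let $N\geq1$. For Lebesgue almost all $\mathrm{g}\in\mathbb{C}^N$, every Gabor system $(\mathrm{g},\Lambda)$ with $\mathrm{card}(\Lambda)\geq N$ is full spark.*

### B. Gabor Multipliers

Throughout, $N\geq M\geq 1$. Fix an *analysis system* $(\mathrm{g}^{(1)},\Lambda^{(1)})$ in $\mathbb{C}^N$ and a *synthesis system* $(\mathrm{g}^{(2)},\Lambda^{(2)})$ in $\mathbb{C}^M$, each with $Q$ elements. Enumerate them, in any order, as

$$\mathrm{a}_q\triangleq\pi\big(\lambda^{(1)}_q\big)\mathrm{g}^{(1)},\qquad \mathrm{b}_q\triangleq\pi\big(\lambda^{(2)}_q\big)\mathrm{g}^{(2)},\qquad q\in\mathbb{Z}_Q.$$

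As in [4], the *Gabor multiplier* with *symbol* $\mathrm{m}\in\mathbb{C}^Q$ maps $\mathrm{x}$ to $\sum_q m_q\langle\mathrm{x},\mathrm{a}_q\rangle\mathrm{b}_q$. Its matrix is

$$\mathrm{G}_{\mathrm m}=\sum_{q=0}^{Q-1}m_q\,\mathrm{b}_q\mathrm{a}_q^{\mathsf H}\in\mathbb{C}^{M\times N}.\tag{1}$$

**Definition 2.** *A random symbol $\mathbf{m}=(\mathsf{m}_0,\ldots,\mathsf{m}_{Q-1})^{\mathsf T}$ is* phase invariant *if its components are almost surely nonzero and its distribution does not change when they are multiplied by arbitrary fixed complex numbers of modulus one.*

## III. Main Results

**Theorem 2.** *Let the analysis system span $\mathbb{C}^N$ and let the synthesis system be full spark. Then $\mathrm{G}_{\mathrm m}$ is full spark for all $\mathrm{m}\in\mathbb{C}^Q$ outside a set of Lebesgue measure zero. In particular, such symbols exist.*

A full spark system spans its space, so Theorem 2 contains [4, Thm. 2]. We obtain it from the following probabilistic statement.

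**Proposition 1.** *Let the analysis system span $\mathbb{C}^N$, let the synthesis system be full spark, and let $\mathbf{m}$ be phase invariant. Then $\mathbf{G}_{\mathbf m}$ is almost surely full spark.*

*Proof.* Fix $\mathcal{S}\subseteq\mathbb{Z}_N$ with $\mathrm{card}(\mathcal{S})=M$, and let $p$ be the probability that $(\mathbf{G}_{\mathbf m})_{\mathcal S}$ is singular. There are finitely many such sets, so it suffices to show that $p=0$.

Since the $\mathrm{a}_q$ span $\mathbb{C}^N$, their restrictions $\mathrm{c}_q\triangleq(\mathrm{a}_q)_{\mathcal S}$ span $\mathbb{C}^M$. Choose a set $\mathcal{J}$ of $M$ indices such that the matrix $\mathrm{C}$ with columns $(\mathrm{c}_q)_{q\in\mathcal J}$ is invertible. The matrix $\mathrm{B}$ with columns $(\mathrm{b}_q)_{q\in\mathcal J}$ is invertible too, because the synthesis system is full spark. By (1), $(\mathbf{G}_{\mathbf m})_{\mathcal S}=\mathbf{U}+\mathbf{V}$ with

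$$\mathbf{U}\triangleq\sum_{q\in\mathcal J}\mathsf{m}_q\mathrm{b}_q\mathrm{c}_q^{\mathsf H}=\mathrm{B}\,\mathrm{diag}(\mathbf{m}_{\mathcal J})\,\mathrm{C}^{\mathsf H},\qquad \mathbf{V}\triangleq\sum_{q\notin\mathcal J}\mathsf{m}_q\mathrm{b}_q\mathrm{c}_q^{\mathsf H}.$$

Almost surely $\mathbf{U}$ is invertible, and then $z\mathbf{U}+\mathbf{V}$ is singular for at most $M$ values of $z\in\mathbb{C}$, namely the eigenvalues of $-\mathbf{U}^{-1}\mathbf{V}$.

On the other hand, $z\mathbf{U}+\mathbf{V}$ arises from $\mathbf{U}+\mathbf{V}$ by multiplying $\mathbf{m}_{\mathcal J}$ by $z$. For each fixed $z$ with $|z|=1$, it is therefore singular with probability $p$. Summing over the $K$th roots of unity $z_1,\ldots,z_K$ gives

$$Kp=\mathbb{E}\big[\mathrm{card}\{k: z_k\mathbf{U}+\mathbf{V}\text{ is singular}\}\big]\leq M.\tag{2}$$

As $K$ is arbitrary, $p=0$. ∎

*Proof of Theorem 2.* Apply Proposition 1 to a standard complex Gaussian symbol. Its density is proportional to $e^{-\|\mathrm{m}\|_2^2}$, so it is phase invariant. The density is everywhere positive, so a set of probability zero has Lebesgue measure zero. ∎

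*Remark 1.* All events above are measurable, since the singular matrices form a closed set and each $z\mathbf{U}+\mathbf{V}$ depends continuously on the symbol.

*Remark 2.* The uniform distribution on a Euclidean ball centered at the origin is phase invariant, so Proposition 1 contains [4, Prop. 1]. A symbol with independent components uniform on the unit circle is phase invariant as well. This distribution is used in the experiments of [4], but it is concentrated on a Lebesgue null set and hence is not covered by the statements there.

For the CS problem, let $Q\geq N\geq M\geq 2S$. By Theorem 1, almost all pairs of windows satisfy the assumptions of Theorem 2. For each such pair and almost every symbol, (P0) with $\mathrm{A}=\mathrm{G}_{\mathrm m}$ then recovers every $\mathrm{x}$ with $\|\mathrm{x}\|_0\leq S$, by Subsection I-B. This is the recovery guarantee of [4], with $Q\geq N$ in place of $Q\geq N+M-1$.

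## IV. Discussion

*Comparison with the determinant argument.* The classical route of Section I works under the assumptions of Theorem 2 as well, and it is short once its two tools are granted. Written out in full, however, it includes the Cauchy–Binet formula and the null set property of polynomial zero sets, which is usually proved by induction on the number of variables and Fubini's theorem. Evaluating the minor at the indicator vector of $\mathcal{J}$ avoids the first tool but leaves the second. The count (2) avoids both. The whole proof rests on three facts: a spanning family contains a basis, an $M\times M$ matrix has at most $M$ eigenvalues, and expectation is linear.

*The assumptions.* The analysis system enters only through the following condition: for every $\mathcal{S}$ of cardinality $M$, the vectors $(\mathrm{a}_q)_{\mathcal S}$ span $\mathbb{C}^M$. This condition is necessary. If it fails, some $\mathrm{x}\neq0$ with $\|\mathrm{x}\|_0\leq M$ is orthogonal to all $\mathrm{a}_q$, and $\mathrm{G}_{\mathrm m}\mathrm{x}=0$ for every $\mathrm{m}$. Thus, for a full spark synthesis system, almost all symbols give a full spark multiplier if the condition holds, and none does otherwise.

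The assumption on the synthesis system cannot be dropped. For $\mathrm{g}^{(1)}=(1,0,\ldots,0)^{\mathsf T}$, $Q=N$, and $\lambda_q^{(1)}=(q,0)$, the columns of $\mathrm{G}_{\mathrm m}$ are the vectors $m_q\mathrm{b}_q$. They can be full spark only if the $\mathrm{b}_q$ are.

*Finite alphabets.* Keep the assumptions of Theorem 2, and draw the components of $\mathbf{m}$ independently and uniformly from the $K$th roots of unity. The derivation of (2) remains valid for this $K$, so $\mathbf{G}_{\mathbf m}$ fails to be full spark with probability at most $\binom{N}{M}M/K$. This is the bound that the Schwartz–Zippel lemma would give. In particular, for every $K>M\binom{N}{M}$, some symbol consisting of $K$th roots of unity yields a full spark multiplier.
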